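\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry,enumitem}
\usepackage[round,authoryear]{natbib}
\usepackage[hidelinks]{hyperref}

\newcommand{\X}{\mathcal{X}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\title{Asymptotically efficient testing for sufficient follow-up\\ in cure models with continuous covariates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nonparametric estimation of covariate-specific cure rates requires a long enough follow-up at every covariate value. Yuen, Musta and Van Keilegom gave tests of this requirement with asymptotic level $\alpha$ for a fixed number of categories, and left continuous covariates open. We construct a test that allows continuous and mixed covariates, as well as a growing number of categories. It has level $\alpha$ in finite samples if the conditional density is non-increasing in the tail, few events occur after a known horizon, and the end of follow-up, the cumulative hazard and an index of follow-up satisfy known Lipschitz bounds in the covariate. Our main result concerns alternatives that satisfy these bounds with a margin, together with regularity conditions on the design and on the survival and censoring distributions near the end of follow-up. Against every such sequence of alternatives the test is asymptotically efficient: if some uniformly valid test has power tending to one with $(1-\delta)n$ observations, for a fixed $\delta>0$, then so does ours with $n$ observations. The competing test may know the alternative, while ours needs no bandwidth choice. For covariates that are uniform on a cube and have no effect, we compute the detection boundary with its exact constant.
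\end{abstract}

\section{Introduction}\label{sec:intro}
In many survival studies, part of the population never experiences the event of interest. The mixture cure model of \citet{Boag} and \citet{BG} describes such data through a probability of being cured and a survival distribution for the uncured, both of which may depend on covariates; see \citet{AK} for a review. A censored subject may belong to either group. The cure probability can therefore be read from the plateau of a survival curve only when the study lasts long enough for almost all events to be observable.

Without covariates, this condition of sufficient follow-up was formalized and first tested by \citet{MZ92,MZ94}. Later procedures include those of \citet{Shen}, \citet{SO}, \citet{MRS} and \citet{XEK}, and a parametric approach is taken by \citet{Silva}. \citet{YM} call the follow-up practically sufficient when less than a fraction $\epsilon$ of the uncured have their event after its end. They test this under a non-increasing tail density.

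The closest earlier work is that of \citet{YMK}, who test the null hypothesis that follow-up is practically insufficient for at least one covariate value. They propose an intersection-union test and a test based on one selected covariate value. Their Theorem~2 shows that, for a fixed null distribution, both have asymptotic level $\alpha$. It requires a fixed finite set of covariate values, a twice differentiable density, an atom at the end point of the censoring distribution and, for the second test, a consistent bootstrap. Power is studied by simulation, and continuous covariates are left for future work. We know of no later test for that case. \citet{MP} likewise list tests only for the settings with no covariates or with categorical ones.

We construct a test for covariates in a compact metric space. Under tail monotonicity, a known horizon for the event times and known Lipschitz bounds in the covariate, it has level $\alpha$ for every $n\ge3$ (Theorem~\ref{thm:level}). Our main result, Theorem~\ref{thm:power}, determines how many observations are needed to establish sufficient follow-up. It applies to alternatives that satisfy the Lipschitz bounds with a margin and the regularity conditions of Section~\ref{sec:prop}, which allow up to $n^{1-c}$ categories of comparable size, for any $c>0$. To each such alternative we attach a critical sample size $n^*$. If the information at the least favourable covariate value diverges, our test has power tending to one when $n\ge(1+\delta)n^*$, and no uniformly valid test has limiting power above $\alpha$ when $n\le(1-\delta)n^*$. If that information stays bounded, no uniformly valid test has power tending to one. Hence no competitor can save a fixed fraction of the sample, even if it is designed for the true alternative (Corollary~\ref{cor:eff}).

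These results do not follow by discretizing the covariate. Sufficient follow-up for a bin does not imply sufficient follow-up at each of its points, censoring need not be independent of survival within a bin, and the end of follow-up varies with the covariate in an unknown way. Moreover, the exact constant is attained by weighting subjects jointly in time and covariate, with weights that depend on the unknown alternative.

Several ideas are borrowed. The use of the density at the end of follow-up is due to \citet{YM}, and the intersection-union principle to \citet{Berger}. Weights derived from a least favourable pair come from optimal recovery \citep{Donoho,Dumbgen}. Exact constants for sup-norm testing in Gaussian noise were found by \citet{LT} and \citet{DS}, and the latter combine many scales in a single test. Constants that depend on the individual distribution were obtained for count data by \citet{KCG}. Integrals of the gap to the maximum, and a margin in the Lipschitz constant, appear in certified Lipschitz optimization with adaptive queries \citep{BCG}; see also \citet{Zhao}. Our lower bound uses the truncated second moment method \citep{IS}.

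Section~\ref{sec:model} introduces the model and Section~\ref{sec:proc} the test. Its level and efficiency are stated in Section~\ref{sec:prop}. In Section~\ref{sec:example} we evaluate $n^*$ in an example, and Section~\ref{sec:discuss} discusses limitations. All proofs are in Appendix~\ref{sec:appendix}.

\section{Model description}\label{sec:model}
The covariate $X$ has law $\mu$ on a known compact metric space $(\X,D)$, and $B(x,r)$ denotes the open ball. We allow $D$ to take the value $\infty$. The main example has $N$ categories and $d_0\ge0$ continuous covariates:
\begin{equation}\label{eq:cube}
\X=\{1,\dots,N\}\times[0,1]^{d_0},\qquad
D\big((i,y),(i',y')\big)=\begin{cases}M\|y-y'\|^\beta,&i=i',\\ \infty,&i\ne i',\end{cases}
\end{equation}
with $M>0$, $0<\beta\le1$ and the Euclidean norm. A Lipschitz condition for this metric is a H\"older condition within each category, and it does not relate different categories. For $d_0=0$ the covariate is categorical.

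Let $T\in[0,\infty]$ be the event time, with $T=\infty$ for a cured subject. For every $x\in\X$, the function $F(t|x)=\PP(T\le t|X=x)$ has a density $f(\cdot|x)$ on $[0,\infty)$ with total mass $p(x)\in(0,1]$. The uncured have distribution function $F_u=F/p$ and density $f_u=f/p$. We write $S=1-F$ and $\Lambda=-\log S$, so that
\[
S(t|x)=1-p(x)+p(x)\{1-F_u(t|x)\}.
\]
The censoring time $C$ is independent of $T$ given $X$. We put $\bar G(t|x)=\PP(C\ge t|X=x)$ and denote by $\tau_G(x)=\sup\{t:\bar G(t|x)>0\}$ the unknown end of follow-up. All these functions are measurable in their arguments. The data are $n$ independent copies $(X_i,Y_i,\Delta_i)$ of $(X,Y,\Delta)$, where $Y=T\wedge C$ and $\Delta=\ind{T\le C}$.

\section{Testing procedure}\label{sec:proc}
Fix $\alpha,\epsilon\in(0,1)$ and let $q_{1-\epsilon}(x)=\inf\{t:F_u(t|x)\ge1-\epsilon\}$. We consider the hypotheses of \citet{YMK},
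\[
H_0:\ q_{1-\epsilon}(x)\ge\tau_G(x)\text{ for some }x\in\X,
\qquad
H_1:\ q_{1-\epsilon}(x)<\tau_G(x)\text{ for all }x\in\X.
\]

\subsection*{Main idea of the test}
As in that paper, we suppose that $f(\cdot|x)$ is non-increasing after a known time $a_x\in[0,\tau_G(x))$, and that $F_u(\tau|x)\ge1-\eta$ for a known finite horizon $\tau>\tau_G(x)$ and a known $\eta\in[0,\epsilon)$. Define
\[
p_G(x)=F(\tau_G(x)|x),\quad W(x)=\frac{p_G(x)}{\tau-\tau_G(x)},\quad
\Psi(x)=\frac{f(\tau_G(x)|x)}{W(x)},\quad \theta=\frac{\epsilon-\eta}{1-\epsilon}.
\]
We call $\Psi$ the index of follow-up. The factor $p(x)$ cancels in it. If $q_{1-\epsilon}(x)\ge\tau_G(x)$, then $F_u(\tau_G(x)|x)\le1-\epsilon$, and monotonicity gives
$\{\tau-\tau_G(x)\}f_u(\tau_G(x)|x)\ge\epsilon-\eta$. Therefore
\begin{equation}\label{eq:null}
q_{1-\epsilon}(x)\ge\tau_G(x)\quad\Longrightarrow\quad\Psi(x)\ge\theta.
\end{equation}

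\begin{remark}\label{rem:theta}
The threshold $\theta$ cannot be raised. Suppose that $\Psi(x)\ge\theta$ and $p_G(x)\le1-\epsilon$. After $\tau_G(x)$, replace $f(\cdot|x)$ by the constant $\theta W(x)$ until the total mass is $p_G(x)/(1-\epsilon)$, and by zero thereafter. The density remains non-increasing and the law of the data is unchanged. Now $F_u(\tau|x)=1-\eta$ and $q_{1-\epsilon}(x)=\tau_G(x)$, so $H_0$ holds.
\end{remark}

We will assume that $\Psi$ is $1$-Lipschitz for $D$, and that $\tau_G$ and $\Lambda$ are $K$-Lipschitz in the covariate for a known $K>0$. By \eqref{eq:null}, insufficient follow-up at one point then forces a minimal hazard on all subjects with nearby covariates. The test rules out a region of $\X$ when these subjects have too few late events. It rejects $H_0$ when every point has been ruled out.

For $j=0,\dots,\lfloor\log_2n\rfloor$, let $r_j=2^{-j}$ and fix a maximal set of centres in $\X$ at mutual distances at least $r_j$. Assign each point to its nearest centre, breaking ties in a fixed order. This gives a finite partition $\Q_j$, whose elements we call cells of level $j$. A cell $Q\in\Q_j$ with centre $x_Q$ satisfies
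\begin{equation}\label{eq:cell}
B(x_Q,r_j/2)\subset Q\subset B(x_Q,r_j).
\end{equation}
The cell of level $j$ that contains $x$ is $Q_j(x)$. Cells of different levels are treated as different objects.

\paragraph{First step.}
Let $n\ge3$. The first $m=\lfloor n/\log n\rfloor$ observations form a pilot sample, from which we bound $\tau_G$ and $\Lambda$ from below. Put
\[
\hat\tau(x)=\max_{i\le m}\{Y_i-KD(X_i,x)\}_+,\qquad
\ell_j=r_j^{-2}\log\frac{2n^2}{\alpha},\qquad \omega_j=4Kr_j(1+\log n).
\]
For $Q\in\Q_j$, let $R_Q(t)=\#\{i\le m:X_i\in Q,\ Y_i\ge t\}$. We use the Nelson--Aalen estimator in the cell, stopped when fewer than $\ell_j$ subjects remain at risk:
\[
\hat\Lambda_Q(t)=\sum_{i\le m:\,X_i\in Q}\frac{\Delta_i\ind{Y_i\le t,\ R_Q(Y_i)\ge\ell_j}}{R_Q(Y_i)}.
\]
Our lower bounds for $\Lambda(t|x)$ and $W(x)/S(t|x)$ are
\begin{align*}
\underline\Lambda(t|x)&=\max_j\big\{e^{-r_j}\hat\Lambda_{Q_j(x)}(t\wedge\hat\tau(x))-r_j-\omega_j\big\}_+,\\
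\underline V(t|x)&=\frac{1-\exp\{-\underline\Lambda(\tau|x)\}}{\tau-\hat\tau(x)}\exp\{\underline\Lambda(t|x)\}.
\end{align*}
The pilot sample also indicates which levels matter most. Let $\hat s_j$ be the proportion of indices $i\le m$ with $Y_i\ge\hat\tau(X_i)-r_j$, and let
\[
\hat\jmath=\min\{j:\ nr_j^3\hat s_j\le|\Q_j|\}.
\]
The inequality holds at the last level, so $\hat\jmath$ is well defined.

\paragraph{Second step.}
Let $Q\in\Q_j$. The minimal hazard implied by insufficient follow-up somewhere in $Q$ is bounded from below by
\[
\underline\lambda_Q(t|x)=\{\theta-r_j-D(x,x_Q)\}_+\,\underline V(t|x),
\]
provided the bounds of the first step hold. For $l=1,\dots,n$, let $\K_{Q,l}$ be the finite set of functions
\[
k:[0,\infty)\times\X\to\{0,r_j,2r_j,\dots,lr_j\}
\]
that vanish outside $[0,lr_j)\times B(x_Q,lr_j)$ and are constant on each rectangle $[ir_j,(i+1)r_j)\times Q'$, with $i=0,1,\dots$ and $Q'\in\Q_j$. For such a weight, put $k_i(t)=k(\hat\tau(X_i)-t,X_i)$ if $a_{X_i}<t\le\hat\tau(X_i)$, and $k_i(t)=0$ otherwise. The statistic
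\[
Z_Q(k)=\sum_{i=m+1}^n\left[\int_0^{Y_i}\{1-e^{-k_i(t)}\}\underline\lambda_Q(t|X_i)\dd t-\Delta_ik_i(Y_i)\right]
\]
compares a weighted number of events with the number predicted by $\underline\lambda_Q$. We say that $Q$ is \emph{cleared} if
\begin{equation}\label{eq:clear}
Z_Q(k)\ge\log\frac{6\cdot2^{\,l+|j-\hat\jmath|}\,|\K_{Q,l}|}{\alpha}
\quad\text{for some }l\le n\text{ and }k\in\K_{Q,l}.
\end{equation}
Let $\hat\X_n$ be the union of the cleared cells of all levels. The test rejects $H_0$ if $\hat\X_n=\X$.

\section{Finite sample and asymptotic properties}\label{sec:prop}
The level of the test rests on two assumptions.
\begin{enumerate}[label=(A\arabic*),series=ass]
\item\label{A1} For every $x\in\X$ we have $a_x<\tau_G(x)<\tau$, $0<p_G(x)<1$ and $F_u(\tau|x)\ge1-\eta$. The density $f(\cdot|x)$ is non-increasing on $(a_x,\infty)$, where we take its left-continuous version.
\item\label{A2} For all $x,x'\in\X$ and $t\le\tau_G(x)\wedge\tau_G(x')$,
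\begin{gather*}
|\Psi(x)-\Psi(x')|\le D(x,x'),\\
|\tau_G(x)-\tau_G(x')|\le KD(x,x'),\qquad|\Lambda(t|x)-\Lambda(t|x')|\le KD(x,x').
\end{gather*}
\end{enumerate}
They do not restrict $\mu$, and they involve the censoring distribution only through its end point. For a categorical covariate, \ref{A2} is empty. When $\mu$ has no atoms, some condition of this kind is unavoidable. Otherwise any alternative could be turned into a null distribution by changing it on a set of arbitrarily small $\mu$-measure. Let $\mathcal P_0$ be the set of all models that satisfy \ref{A1}, \ref{A2} and $H_0$.

\begin{theorem}\label{thm:level}
Assume \ref{A1}--\ref{A2} and let $n\ge3$. If $\Psi(x_0)\ge\theta$, then $\PP(x_0\in\hat\X_n)\le\alpha$. In particular, the rejection probability is at most $\alpha$ throughout $\mathcal P_0$.
\end{theorem}

To study power, define the gap and the density in reversed time,
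\[
g(x)=\theta-\Psi(x),\qquad g_{\min}=\min_{x\in\X}g(x),\qquad\varphi(u,x)=f(\tau_G(x)-u|x),
\]
where $0\le u<\tau_G(x)-a_x$. The next assumptions involve constants $c_0\in(0,1)$, $d\ge0$, $\gamma\ge0$ and $\rho\in(0,1]$. The test uses none of them.
\begin{enumerate}[resume*=ass]
\item\label{A3} $c_0\rho r^d\le\mu(B(x,r))\le\rho r^d/c_0$ for all $x\in\X$ and $0<r\le1$.
\item\label{A4} $g_{\min}>0$, and \ref{A2} holds with $(1-c_0)D$ in place of $D$.
\item\label{A5} For all $x$, each of $\tau_G(x)-a_x$, $\tau-\tau_G(x)$, $1-p_G(x)$ and $\varphi(0,x)$ exceeds $c_0$. For all $x,x'$ and $0\le u\le u'\le c_0$,
\[
c_0(u'-u)\le\varphi(u',x)-\varphi(u,x)\le\frac{u'-u}{c_0},\qquad|\varphi(u,x)-\varphi(u,x')|\le\frac{D(x,x')}{c_0}.
\]
\item\label{A6} $c_0u^\gamma\le\bar G(\tau_G(x)-u|x)\le u^\gamma/c_0$ for all $x\in\X$ and $0<u\le c_0$.
\item\label{A7} $p_G(x)\le1-\epsilon-c_0$ for all $x\in\X$.
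\end{enumerate}
In \eqref{eq:cube}, Assumption~\ref{A3} holds with $d=d_0/\beta$ and $\rho=1/N$ if the density of $\mu$ with respect to the uniform law is bounded away from zero and infinity. By \eqref{eq:null}, the condition $g_{\min}>0$ implies $H_1$. By Remark~\ref{rem:theta}, under \ref{A7} it is necessary for a test of level $\alpha$ to have power above $\alpha$. In \ref{A6}, the value $\gamma=0$ corresponds to an atom at the end of follow-up, and $\gamma=1$ covers uniform censoring. Assumption~\ref{A7} keeps the survival curve above $\epsilon$ during follow-up. It is used only for the lower bounds.

Put $\nu=3+\gamma+d$. For $z\in\X$, define
\begin{align*}
b_z(u,x)&=\big[\{\theta-D(x,z)\}_+W(x)-\varphi(u,x)\big]_+,\\
J(z)&=\frac12\int_\X\int_0^{\tau_G(x)-a_x}\frac{b_z(u,x)^2}{\varphi(u,x)}\,\bar G(\tau_G(x)-u|x)\dd u\,\mu(\mathrm dx).
\end{align*}
To first order, $b_z$ is the smallest addition to the density that is compatible with insufficient follow-up at $z$, and $J(z)$ is the information against it in one observation. For small gaps, $J(z)$ is of order $\rho g(z)^\nu$. The \emph{critical sample size} of the alternative is
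\begin{equation}\label{eq:nstar}
n^*=\inf\{s\ge0:\Xi(s)\le1\},\qquad \Xi(s)=\int_\X\frac{e^{-sJ(z)}}{\mu(B(z,g(z)))}\,\mu(\mathrm dz).
\end{equation}
For a categorical covariate, $\Xi(s)=\sum_ze^{-sJ(z)}$.

We consider sequences of problems with $n\to\infty$, in which $\X$, $D$, $a_x$, $\rho$ and the distribution may vary, while $\alpha,\epsilon,\eta,\tau,K,c_0,d,\gamma$ are fixed. Such a sequence is \emph{regular} if \ref{A1}--\ref{A6} hold and $\liminf\log(n\rho)/\log n>0$. A sequence of tests is \emph{uniformly valid} if its rejection probability is at most $\alpha+o(1)$ uniformly over $\mathcal P_0$. These tests may be randomized and may depend on the alternative.

\begin{theorem}\label{thm:power}
Consider a regular sequence of alternatives.
\begin{enumerate}[label=(\roman*)]
\item If $n\rho g_{\min}^\nu\to\infty$ and $\limsup n^*/n<1$, then the power of the test of Section~\ref{sec:proc} tends to one.
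\item If \ref{A7} holds, $n\rho g_{\min}^\nu\to\infty$ and $\liminf n^*/n>1$, then every uniformly valid sequence of tests has power at most $\alpha+o(1)$.
\item If \ref{A7} holds and $n\rho g_{\min}^\nu$ is bounded, then the power of every uniformly valid sequence of tests has upper limit less than one.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:eff}
Along a regular sequence of alternatives, the power of the test of Section~\ref{sec:proc} tends to one in each of the following cases.
\begin{enumerate}[label=(\roman*)]
\item Assumption~\ref{A7} holds and, for some $\delta\in(0,1)$, a uniformly valid sequence of tests based on $\lfloor(1-\delta)n\rfloor$ observations has power tending to one.
\item $n\rho g_{\min}^\nu\ge C_0\log n$, where $C_0$ is a constant that depends only on the fixed parameters.
\end{enumerate}
\end{corollary}

The results add to those of \citet{YMK} even in their setting. Their condition $\eta_n\to0$, for a fixed distribution, allows us to take $\eta=0$, so that $\theta=\epsilon/(1-\epsilon)$. Their statistic converges to $W(x)\{\Psi(x)-\epsilon\}$ and their critical values tend to zero. If $\epsilon<\max_x\Psi(x)<\theta$, their tests therefore have power tending to zero, although $H_1$ holds. Their regularity conditions, together with $\tau_G(x)<\tau$ and $\max_x\Psi(x)<\theta$, imply \ref{A1}--\ref{A6} with $d=\gamma=0$. Our test is thus consistent against these alternatives too.

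If only a pointwise asymptotic level is wanted, as in their theorem, the Lipschitz constants need not be known. In \eqref{eq:cube} with $N$ fixed, take $M=\log n$ and $K=1$. A fixed model satisfying \ref{A1}, in which $\Psi$, $\tau_G$ and $\Lambda$ are $\beta$-H\"older in the covariate (uniformly in $t$), satisfies \ref{A2} for all large $n$. Theorem~\ref{thm:level} then applies. For fixed alternatives with the remaining regularity properties, Corollary~\ref{cor:eff}(ii) applies with $\rho=(\log n)^{-d}$.

\section{An explicit example}\label{sec:example}
Let $X$ be uniform on the space \eqref{eq:cube}, with $d_0,M,\beta$ fixed and $N\le n^{1-c}$ for some $c>0$. Then $d=d_0/\beta$ and $\rho=1/N$. Suppose that, unknown to the statistician, $(T,C)$ is independent of $X$. Let $F$ be fixed, with $F_u(\tau)\ge1-\eta$ and $f$ non-increasing after $a_x=a$. Suppose that $t_0\in(a,\tau)$ satisfies
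\[
f(t_0)=\theta W_0,\qquad W_0=\frac{F(t_0)}{\tau-t_0},\qquad 0<F(t_0)<1-\epsilon,
\]
and that $f$ is continuously differentiable near $t_0$ with $L_0=-f'(t_0)>0$. Follow-up ends at $t_n>t_0$, where $t_n\to t_0$, and $\bar G(t_n-u)/u^\gamma\to A_0\in(0,\infty)$ as $u\downarrow0$, uniformly in $n$.

The gap is then a constant $g$, asymptotically proportional to $t_n-t_0$. For large $n$ the sequence is regular and satisfies \ref{A7}. Let $v_{d_0}$ be the volume of the unit ball in $\mathbb R^{d_0}$, with $v_0=1$, and put
\[
I=\frac{A_0W_0^{2+\gamma}v_{d_0}\Gamma(\gamma+1)\Gamma(d+1)}{\theta L_0^{1+\gamma}M^d\,\Gamma(\nu+1)},\qquad
H=\max_{0\le i\le d_0}2^i\Big\{\log N+\frac{d_0-i}{\beta}\log\frac1g\Big\},
\]
where the maximum is over integers.

\begin{prop}\label{prop:example}
In this example, if $d_0\ge1$ or $N\to\infty$, then $n^*\sim NH/(Ig^\nu)$.
\end{prop}

For $d_0=0$ this gives $n^*\sim N\log N/(Ig^{3+\gamma})$, which is the exact price of having many categories. For fixed $N$ and $d_0\ge1$, we have $H\sim2^{d_0-1}\beta^{-1}\log(1/g)$. Suppose then that, for some $s>0$,
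\[
g\sim s\left(\frac{2^{d_0-1}N}{\beta\nu I}\,\frac{\log n}{n}\right)^{1/\nu}.
\]
It follows that $n^*/n\to s^{-\nu}$. By Theorem~\ref{thm:power}, our test has power tending to one if $s>1$, and every uniformly valid test has power at most $\alpha+o(1)$ if $s<1$. The factor $2^{d_0-1}$ is attained along the edges of the cube, where a covariate value has few neighbours. The interior alone would give the factor $d_0$, which is smaller when $d_0\ge3$.

\section{Discussion}\label{sec:discuss}
We have shown that practically sufficient follow-up can be tested over a continuum of covariate values, with finite sample level under \ref{A1}--\ref{A2} and with no first-order loss of sample size against regular alternatives satisfying \ref{A7}. The test is of intersection-union type. The low power of such tests with many categories, which \citet{YMK} observed, thus reflects a real difficulty of the problem. In the sense of Corollary~\ref{cor:eff}, no uniformly valid procedure avoids it, whether or not it selects a covariate value.

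The comparison is with tests that are valid over $\mathcal P_0$. It does not cover procedures that are valid only pointwise or that assume more smoothness under the null hypothesis. H\"older exponents above one are not exploited. The efficiency statement is asymptotic, the bounds of the first step are conservative, and we have not studied power in moderate samples. Finally, the sets $\K_{Q,l}$ are large. Theorem~\ref{thm:level} holds unchanged for any subsets fixed in advance, and it would be useful to find small subsets that retain most of the power.

\appendix
\section{Technical lemmas and proofs}\label{sec:appendix}

\begin{lemma}\label{lem:identity}
Fix $x\in\X$. Let $\kappa$ and $\chi$ be bounded measurable functions that vanish outside $[0,\tau_G(x)]$, and let $A(t)=\int_0^t\chi(s)\dd s$. Then
\[
\E\big[e^{\Delta\kappa(Y)-A(Y)}\,\big|\,X=x\big]
=1+\int e^{-A(t)}\big\{(e^{\kappa(t)}-1)f(t|x)-\chi(t)S(t|x)\big\}\bar G(t|x)\dd t.
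\]
\end{lemma}
\begin{proof}
Take expectations in
\[
e^{\Delta\kappa(Y)-A(Y)}-1=\Delta(e^{\kappa(Y)}-1)e^{-A(Y)}-\int\ind{Y\ge t}e^{-A(t)}\chi(t)\dd t.
\]
Given $X=x$, the uncensored times have subdensity $f\bar G$, and $\PP(Y\ge t|X=x)=S(t|x)\bar G(t|x)$.
\end{proof}

\begin{lemma}\label{lem:valid}
Assume \ref{A1}--\ref{A2}. Almost surely $\hat\tau\le\tau_G$ on $\X$. With probability at least $1-\alpha/2$, we have $\underline V(t|x)S(t|x)\le W(x)$ for all $x\in\X$ and $t\le\tau_G(x)$.
\end{lemma}
\begin{proof}
The first claim follows from $Y_i\le\tau_G(X_i)\le\tau_G(x)+KD(X_i,x)$.

Condition on $X_1,\dots,X_m$, fix $Q\in\Q_j$, and write $r=r_j$, $\ell=\ell_j$. Sums below are over $i\le m$ with $X_i\in Q$. Let
\[
w_i(s)=\frac{\ind{Y_i\ge s,\ R_Q(s)\ge\ell}}{R_Q(s)},\qquad A_Q(t)=\sum_i\int_0^tw_i(s)\dd\Lambda(s|X_i),
\]
with $0/0=0$. The counting processes $\Delta_i\ind{Y_i\le t}$ have no common jumps, and their compensators $\Lambda(t\wedge Y_i|X_i)$ are continuous. The $w_i$ are predictable and $0\le\ell w_i\le1$. By the exponential formula for counting processes \citep[Chapter~II]{ABGK}, for either sign the process
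\[
\exp\Big\{\pm r\ell\hat\Lambda_Q(t)-\sum_i\int_0^t\big(e^{\pm r\ell w_i(s)}-1\big)\dd\Lambda(s|X_i)\Big\}
\]
is a non-negative local martingale starting at one. By Ville's inequality, its supremum exceeds $e^{r^2\ell}=2n^2/\alpha$ with probability at most $\alpha/(2n^2)$. Convexity gives $e^{\pm r\ell w_i}-1\le\ell w_i(e^{\pm r}-1)$. Also $e^r-1\le re^r$ and $1-e^{-r}\ge re^{-r}$. Hence each of the statements
\begin{align}
A_Q(t)&\ge e^{-r}\hat\Lambda_Q(t)-r\quad\text{for all }t,\label{eq:dev1}\\
\hat\Lambda_Q(t)&\ge e^{-r}A_Q(t)-r\quad\text{for all }t\label{eq:dev2}
\end{align}
fails with probability at most $\alpha/(2n^2)$. Both are trivial for a cell without pilot observations, and there are at most $n^2$ other cells over all levels.

Next let $x\in Q$ and $t\le\tau_G(x)$. On $[0,t]$, the function $w_i$ is non-decreasing up to a time not exceeding $t\wedge Y_i$, vanishes afterwards, and is bounded by $1/R_Q(Y_i)$. On $[0,t\wedge Y_i]$ we have $|\Lambda(\cdot|X_i)-\Lambda(\cdot|x)|\le2Kr$. Integration by parts gives
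\[
\Big|\int_0^tw_i(s)\dd\{\Lambda(s|X_i)-\Lambda(s|x)\}\Big|\le\frac{4Kr}{R_Q(Y_i)}.
\]
Ordering the $Y_i$ shows that $\sum_i1/R_Q(Y_i)\le1+\log n$. Thus
\begin{equation}\label{eq:bias}
\Big|A_Q(t)-\int_0^t\ind{R_Q(s)\ge\ell_j}\dd\Lambda(s|x)\Big|\le\omega_j.
\end{equation}
With probability at least $1-\alpha/2$, \eqref{eq:dev1} holds for all cells. Then \eqref{eq:bias} gives $\underline\Lambda(t|x)\le\Lambda(t\wedge\tau_G(x)|x)$ for all $t$ and $x$. The claim follows from the definition of $\underline V$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:level}]
Condition on a pilot sample for which the conclusions of Lemma~\ref{lem:valid} hold. Fix $j$ and let $Q=Q_j(x_0)$. By \ref{A2} and \eqref{eq:cell}, $\Psi(x)\ge\{\theta-r_j-D(x,x_Q)\}_+$ for all $x$. For $a_x<t\le\hat\tau(x)$, monotonicity yields
\[
f(t|x)\ge\Psi(x)W(x)\ge\underline\lambda_Q(t|x)S(t|x).
\]
Apply Lemma~\ref{lem:identity} to subject $i>m$, with $\kappa=-k_i$ and $\chi=-(1-e^{-k_i})\underline\lambda_Q$. The expression in braces equals $(1-e^{-k_i})(\underline\lambda_QS-f)\le0$. By independence, the conditional expectation of $e^{Z_Q(k)}$ is at most one for every weight $k$.

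The point $x_0$ lies in one cell of each level. By Markov's inequality, the conditional probability that one of these cells is cleared is at most
\[
\sum_j\sum_{l\ge1}\frac{\alpha}{6}\,2^{-l-|j-\hat\jmath|}\le\frac\alpha2.
\]
Adding the exceptional probability in Lemma~\ref{lem:valid} proves the first statement. The second follows from \eqref{eq:null}.
\end{proof}

From now on we consider a regular sequence. The letters $c,C$ denote positive constants that depend only on the fixed parameters and may change from line to line. Lipschitz conditions in $(u,x)$ refer to the metric $|u-u'|+D(x,x')$. By \ref{A4} and \ref{A5},
\[
p_G\ge c_0^2,\qquad c\le W\le1/c_0,\qquad c_0\le\varphi(u,x)\le C\quad(0\le u\le c_0).
\]
Moreover, $p_G$ and hence $W$ are $C$-Lipschitz. Indeed, if $KD(x,x')\le c_0$, compare $F(\cdot|x)$ and $F(\cdot|x')$ at $\tau_G(x)\wedge\tau_G(x')$ by \ref{A2}, and use the bound on $\varphi$ over the remaining interval. For larger distances, boundedness suffices. Finally, \ref{A3} and \eqref{eq:cell} give
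\begin{equation}\label{eq:size}
c\rho r_j^d\le\mu(Q)\le C\rho r_j^d\quad(Q\in\Q_j),\qquad c\le\rho r_j^d|\Q_j|\le C.
\end{equation}

\begin{lemma}\label{lem:accurate}
There are numbers $\zeta_n=o((n\rho)^{-1/\nu})$ such that, with probability tending to one, for all $x\in\X$ and $t\le\tau_G(x)$,
\[
0\le\tau_G(x)-\hat\tau(x)\le\zeta_n,\qquad\underline V(t|x)S(t|x)\ge W(x)-\zeta_n,\qquad|\hat\jmath-\nu^{-1}\log_2(n\rho)|\le C.
\]
\end{lemma}
\begin{proof}
Let $r=r_j$ be the smallest dyadic radius with $r^{\nu-1}\ge(\log n)^3/(n\rho)$. For large $n$ this level is available, since $r\to0$ and $r\ge n^{-1/2}$. For $Q\in\Q_j$, the number of $i\le m$ with $X_i\in Q$ and $Y_i\ge\tau_G(X_i)-r$ is binomial with mean at least
\[
cm\rho r^{d+\gamma}\ge cr^{-2}(\log n)^2.
\]
We have $\ell_j\le Cr^{-2}\log n$ and $|\Q_j|\le n$ for large $n$. By Chernoff's bound, with probability tending to one all these counts are at least $\ell_j$. With probability tending to one, \eqref{eq:dev2} also holds for all $Q\in\Q_j$.

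Work on this event and put $t_x=\tau_G(x)-(1+4K)r$. By \ref{A2}, $\hat\tau(x)\ge t_x$ and $R_{Q_j(x)}(t_x)\ge\ell_j$. Since $\Lambda(\tau_G(x)|x)\le C$, \eqref{eq:dev2} and \eqref{eq:bias} imply $\underline\Lambda(t|x)\ge\Lambda(t|x)-Cr\log n$ for $t\le t_x$. The function $\underline\Lambda(\cdot|x)$ is non-decreasing, and $\Lambda(\tau_G(x)|x)-\Lambda(t_x|x)\le Cr$. Hence
\[
\underline\Lambda(t|x)\ge\Lambda(t\wedge\tau_G(x)|x)-Cr\log n\quad\text{for all }t.
\]
The first two claims follow with $\zeta_n=Cr\log n$. This is $o((n\rho)^{-1/\nu})$ because $n\rho$ exceeds a positive power of $n$.

Let $j_n=\nu^{-1}\log_2(n\rho)$ and fix a number $C'$. For large $n$ and all $j\le j_n+C'$, we have $r_j\ge\zeta_n$. So $\hat s_j$ lies between the pilot frequencies of the events $\{Y\ge\tau_G(X)-r_j\}$ and $\{Y\ge\tau_G(X)-2r_j\}$. Both events have probability between $cr_j^\gamma$ and $Cr_j^\gamma$, and $mr_j^\gamma$ exceeds a positive power of $n$. Chernoff's bound and \eqref{eq:size} show that, with probability tending to one,
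\[
c\,2^{\nu(j_n-j)}\le\frac{nr_j^3\hat s_j}{|\Q_j|}\le C\,2^{\nu(j_n-j)}\quad\text{for all }j\le j_n+C',
\]
where $c,C$ do not depend on $C'$. Taking $C'$ large enough proves the last claim.
\end{proof}

We now fix a small $\vartheta\in(0,c_0/4)$, to be specified in each proof, and put $C_1=4/c_0^2$. We then fix $h_0\in(0,\vartheta]$, sufficiently small given $\vartheta$, with $2C_1h_0\le c_0$. Constants $c,C$, including those in $O(\cdot)$ terms, do not depend on $\vartheta$ or $h_0$, while $C_\vartheta$ may.

For $0<h\le g(z)$, define $b_{z,h}$ and $J(z,h)$ like $b_z$ and $J(z)$, with $\Psi(z)+h$ in place of $\theta$. Then $J(z,h)\le J(z,g(z))=J(z)$. We set $b_{z,h}$ and $b_{z,h}/\varphi$ equal to zero for $u\ge\tau_G(x)-a_x$. Let
\[
\pi(\mathrm du,\mathrm dx)=\bar G(\tau_G(x)-u|x)\dd u\,\mu(\mathrm dx),\qquad\mathcal B(z,h)=[0,C_1h)\times B(z,C_1h).
\]
For $h\le h_0$, \ref{A3} and \ref{A6} give $\pi(\mathcal B(z,h))\le C\rho h^{\nu-2}$.

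\begin{lemma}\label{lem:bump}
Let $0<h\le g(z)\wedge h_0$.
\begin{enumerate}[label=(\alph*)]
\item We have $b_{z,h}\le h/c_0$, and $b_{z,h}(u,x)=0$ unless $u<h/c_0^2$ and $D(x,z)<h/c_0$. The function $b_{z,h}/\varphi$ is $C$-Lipschitz.
\item $c\rho h^\nu\le J(z,h)\le C\rho h^\nu$.
\item If $0<h'\le g(z')\wedge h_0$ and $D(z,z')+|h-h'|\le sh$ with $s\le1$, then $J(z',h')\le(1+Cs)J(z,h)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Since $\varphi(0,x)=\Psi(x)W(x)$, for $u<\tau_G(x)-a_x$ we have
\[
b_{z,h}(u,x)=\big[W(x)\{h+\Psi(z)-\Psi(x)-D(x,z)\}-\{\varphi(u,x)-\varphi(0,x)\}\big]_+.
\]
By \ref{A4}, the first expression in braces lies between $h-2D(x,z)$ and $h-c_0D(x,z)$. The second is at least $c_0(u\wedge c_0)$. This gives the bound and the support in (a). The Lipschitz property holds because $\{\Psi(z)+h-D(\cdot,z)\}_+$, $W$, $\varphi$ and $1/\varphi$ are bounded and $C$-Lipschitz on $[0,c_0]\times\X$, and $b_{z,h}$ vanishes for $u\ge c_0$.

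The upper bound in (b) follows from (a). For a small constant $c'>0$, the display also gives $b_{z,h}\ge ch$ on $[0,c'h]\times B(z,h/4)$. This set has $\pi$-measure at least $c\rho h^{\nu-2}$, which proves the lower bound.

In (c), both $b_{z,h}$ and $b_{z',h'}$ vanish outside $\mathcal B(z,h)$. They are at most $Ch$ and differ by at most $Csh$. Thus $|J(z',h')-J(z,h)|\le Cs\rho h^\nu$, and (b) completes the proof.
\end{proof}

Put $h(z)=g(z)\wedge h_0$, which is $1$-Lipschitz, and $J_{\min}=\inf_zJ(z)$. If $n\rho g_{\min}^\nu\to\infty$, then $n\rho h(z)^\nu\to\infty$ uniformly in $z$, so $nJ_{\min}\to\infty$. Since $n\rho$ exceeds a positive power of $n$, we also have, uniformly in $s\ge n/2$,
\begin{equation}\label{eq:far}
\int_{\{g>h_0\}}\frac{e^{-sJ(z,h_0)}}{\mu(B(z,h_0))}\,\mu(\mathrm dz)\le\frac{C}{\rho h_0^d}\exp(-cn\rho h_0^\nu)\to0.
\end{equation}
The left side dominates the contribution of $\{g>h_0\}$ to $\Xi(s)$.

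\begin{proof}[Proof of Theorem~\ref{thm:power}(i)]
Choose $\delta\in(0,1/2)$ with $n^*\le(1-2\delta)n$ for large $n$. Throughout, we condition on a pilot sample for which the conclusions of Lemma~\ref{lem:accurate} hold. All bounds are uniform over such samples and over $z\in\X$.

\paragraph{Part 1: choice of the weight.}
Fix $z$ and write $h=h(z)$, $b=b_{z,h}$. Let $j=j(z)$ be the level with
\[
\vartheta^2h/2<r:=r_j\le\vartheta^2h,
\]
and let $Q=Q_j(z)$. For large $n$ we have $h\ge(n\rho)^{-1/\nu}$, so this level is available and $\zeta_n\le r$.

On each rectangle $[ir,(i+1)r)\times Q'$, let $k$ be the largest multiple of $r$ that does not exceed the infimum of $\vartheta b/\varphi$ there. By Lemma~\ref{lem:bump}(a),
\[
0\le\vartheta b/\varphi-k\le Cr,
\]
and $k\in\K_{Q,l}$ for $l=\lceil C_1/\vartheta^2\rceil$. As $lr\le2C_1h\le1$, \ref{A3} and \eqref{eq:size} show that $B(x_Q,lr)$ contains at most $Cl^d$ cells of level $j$. Hence $|\K_{Q,l}|\le C_\vartheta$. By Lemma~\ref{lem:accurate}, the critical value $c_Q$ in \eqref{eq:clear} satisfies
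\begin{equation}\label{eq:crit}
c_Q\le C_\vartheta+C\log(n\rho h^\nu)=o(nJ(z,h)).
\end{equation}

\paragraph{Part 2: the probability that $Q$ is not cleared.}
We pass freely between $t$ and $u=\tau_G(x)-t$. Let $s(x)=\tau_G(x)-\hat\tau(x)\in[0,r]$. Put $\kappa(u,x)=k(u-s(x),x)/\vartheta$ for $u\ge s(x)$, and $\kappa=0$ otherwise. Then $\kappa$ vanishes outside $\mathcal B(z,h)$. In particular it vanishes for $t\le a_x$, so the weight used in $Z_Q(k)$ is $\vartheta\kappa$. Moreover,
\[
0\le\kappa\le Ch,\qquad|\kappa-b/\varphi|\le C\vartheta h\quad\text{for }u\ge r.
\]
The part of $\mathcal B(z,h)$ with $u<r$ has $\pi$-measure at most $C\vartheta^2\rho h^{\nu-2}$. Therefore
\begin{equation}\label{eq:approx}
\int\varphi\,(\kappa-b/\varphi)^2\dd\pi\le C\vartheta^2\rho h^\nu.
\end{equation}

Since $\theta-r-D(x,x_Q)\ge\Psi(z)+h-D(x,z)-2r$, Lemma~\ref{lem:accurate} gives
\[
\underline\lambda_QS\ge\{\Psi(z)+h-D(x,z)\}_+W(x)-Cr.
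\]
If $\kappa(u,x)>0$, then $b(u-s(x),x)>0$, so the quantity whose positive part is $b(u,x)$ is at least $-Cr$. Consequently there is a constant $C_2$ such that $\underline\lambda_QS\ge\varphi+b-C_2r>0$ wherever $\kappa>0$. Define
\[
\chi=\frac{1-e^{-\vartheta\kappa}}{\vartheta}\,\frac{\varphi+b-C_2r}{S}.
\]
Regarding $\chi$ and $\kappa$ as functions of $(t,x)$, we obtain
\[
Z_Q(k)\ge\vartheta\sum_{i>m}\xi_i,\qquad\xi_i=\int_0^{Y_i}\chi(t,X_i)\dd t-\Delta_i\kappa(Y_i,X_i).
\]
The $\xi_i$ are independent and identically distributed.

We evaluate $\E e^{-\xi_i}$ by Lemma~\ref{lem:identity}. Here $0\le A\le Ch^2$. Since $h\le\vartheta$ and $r\le\vartheta^2h$, Taylor expansion gives, on $\mathcal B(z,h)$,
\begin{align*}
e^{-A}\{(e^\kappa-1)\varphi-\chi S\}
&=\tfrac12\kappa^2\varphi-\kappa b+O(\vartheta h^2)\\
&=-\frac{b^2}{2\varphi}+\frac\varphi2\Big(\kappa-\frac b\varphi\Big)^2+O(\vartheta h^2).
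\end{align*}
The integrand vanishes elsewhere. By \eqref{eq:approx} and Lemma~\ref{lem:bump}(b),
\[
\E e^{-\xi_i}\le1-J(z,h)+C\vartheta\rho h^\nu\le\exp\{-(1-C\vartheta)J(z,h)\}.
\]
Markov's inequality, \eqref{eq:crit} and $m=o(n)$ now give, for large $n$,
\begin{equation}\label{eq:one}
\PP(Q\text{ is not cleared})\le e^{c_Q/\vartheta}\big(\E e^{-\xi_n}\big)^{n-m}\le\exp\{-(1-C\vartheta)nJ(z,h)\}.
\end{equation}

\paragraph{Part 3: summation over the cells.}
For $z'\in Q$, both $D(z,z')$ and $|h(z')-h|$ are at most $2\vartheta^2h$. Lemma~\ref{lem:bump}(c) gives $J(z',h(z'))\le(1+C\vartheta)J(z,h)$. Also, $\mu(B(z',h(z')))\le C_\vartheta\mu(Q)$ by \eqref{eq:size}. If $\vartheta$ is small enough given $\delta$, the right side of \eqref{eq:one} is therefore at most
\[
C_\vartheta\int_Q\frac{\exp\{-(1-\delta)nJ(z',h(z'))\}}{\mu(B(z',h(z')))}\,\mu(\mathrm dz').
\]
The distinct cells $Q_{j(z)}(z)$, $z\in\X$, form a finite cover of $\X$. If $z'\in Q_{j(z)}(z)$, then $h(z')/h(z)\in[1/2,2]$ and so $|j(z)-j(z')|\le1$. Thus each point lies in at most three of these cells. Summing over them and using \eqref{eq:far},
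\[
\PP(\hat\X_n\ne\X)\le C_\vartheta\,\Xi((1-\delta)n)+o(1)\le C_\vartheta\,e^{-\delta nJ_{\min}}\,\Xi(n^*)+o(1).
\]
The function $\Xi$ is finite and continuous, so $\Xi(n^*)\le1$. The bound tends to zero.
\end{proof}

For the lower bounds, write $P$ for the alternative.

\begin{lemma}\label{lem:null}
Assume also \ref{A7}, and let $g(z)\le h_0$. There is $P_z\in\mathcal P_0$, with the same covariate and censoring distributions as $P$, such that the law of $(X,Y,\Delta)$ under $P_z$ has a density $L_z^{(1)}$ with respect to its law under $P$, and
\[
L_z^{(1)}=1\ \text{ if }X\notin B(z,C_1g(z)),\qquad|L_z^{(1)}-1|\le Cg(z),
\]
\[
\E_P(L_z^{(1)}-1)^2\le2(1+C\vartheta)J(z).
\]
\end{lemma}
\begin{proof}
Write $g=g(z)$ and mark the quantities under $P_z$ with a tilde. Let
\[
\psi(x)=\{\theta+\vartheta g-(1-\vartheta)D(x,z)\}_+,\qquad\tilde b(u,x)=\{\psi(x)W(x)-\varphi(u,x)\}_+,
\]
with $\tilde b=0$ for $u\ge\tau_G(x)-a_x$. Where $\psi>0$, \ref{A4} gives $\psi(x)-\Psi(x)\le2g-c_0D(x,z)/2$. As in Lemma~\ref{lem:bump}(a), $\tilde b$ is $C$-Lipschitz, is at most $Cg$, and vanishes outside $\mathcal B(z,g)$. Furthermore, $|\tilde b-b_z|\le C\vartheta g$.

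For $t\le\tau_G(x)$, put $\tilde f(t|x)=f(t|x)+\tilde b(\tau_G(x)-t,x)$. On $(a_x,\tau_G(x)]$ this is $\max\{f(t|x),\psi(x)W(x)\}$, which is non-increasing and left-continuous. The added mass is
\[
U(t|x)=\tilde F(t|x)-F(t|x)=\int_{\tau_G(x)-t}^\infty\tilde b(u,x)\dd u\le Cg^2.
\]
The bounds on $\tilde b$ and the Lipschitz property of $\tau_G$ give $|U(t|x)-U(t|x')|\le CgD(x,x')$ for $t\le\tau_G(x)\wedge\tau_G(x')$. Likewise, $U_G(x)=U(\tau_G(x)|x)$ is $Cg$-Lipschitz.

We first check \ref{A2}. We have
\[
\tilde\Lambda=\Lambda-\log(1-U/S),\qquad\tilde\Psi=\max(\Psi,\psi)\,\frac{p_G}{p_G+U_G}.
\]
Their Lipschitz constants in the covariate are at most $(1-c_0)K+Cg$ and $1-\vartheta+Cg$. These are at most $K$ and $1$ when $h_0$ is small. For small $h_0$ we also have
\[
\tilde\Psi(z)\ge(\theta+\vartheta g)(1-Cg^2)>\theta.
\]

Next we define the model after the end of follow-up. Let
\[
\tilde p(x)=\frac{\{p_G(x)+U_G(x)\}\{1+\tilde\Psi(x)\}}{1-\eta}.
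\]
Since $\tilde\Psi\le\theta+g$ and $(1+\theta)/(1-\eta)=1/(1-\epsilon)$, \ref{A7} gives $\tilde p\le1$ for small $h_0$. Continue $\tilde f(\cdot|x)$ at the constant value $\tilde f(\tau_G(x)|x)>0$ until its total mass is $\tilde p(x)$, and by zero thereafter. The mass up to time $\tau$ is $(1-\eta)\tilde p(x)$, so \ref{A1} holds. Moreover,
\[
\tilde F_u(\tau_G(z)|z)=\frac{1-\eta}{1+\tilde\Psi(z)}<1-\epsilon.
\]
Hence $P_z\in\mathcal P_0$.

Finally, $L_z^{(1)}-1$ equals $\tilde b/\varphi$ at an uncensored observation and $-U/S$ at a censored one. This gives the first two properties. The uncensored observations contribute
\[
\int\tilde b^2/\varphi\dd\pi\le2J(z)+C\vartheta\rho g^\nu
\]
to the second moment. A censored observation contributes only if $X\in B(z,C_1g)$ and $Y>\tau_G(X)-C_1g$, an event of probability at most $C\rho g^{d+\gamma}$. The censored contribution is thus at most $C\rho g^{\nu+1}$. Since $g\le\vartheta$, Lemma~\ref{lem:bump}(b) completes the proof.
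\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:power}(ii) and (iii)]
Let $\phi_n$ be uniformly valid tests with values in $[0,1]$. Let $L_z$ be the product of $L_z^{(1)}$ over the $n$ observations.

For (iii), let $z$ minimize $g$. Since $n\rho\to\infty$, we have $g(z)\to0$. Lemmas~\ref{lem:bump} and~\ref{lem:null} give $\E_PL_z^2\le\exp(Cn\rho g_{\min}^\nu)$, which is bounded. By the Cauchy--Schwarz inequality,
\[
1-\alpha-o(1)\le\E_P\{(1-\phi_n)L_z\}\le\{\E_P(1-\phi_n)\,\E_PL_z^2\}^{1/2}.
\]
So $\E_P(1-\phi_n)$ has a positive lower limit.

For (ii), choose $\delta\in(0,1)$ with $n':=(1+3\delta)n<n^*$ for large $n$. Then $\Xi(n')>1$. Define
\[
\sigma(\mathrm dz)=\frac{\mu(\mathrm dz)}{\mu(B(z,g(z)))},\qquad E_v=\{z:g(z)\le h_0,\ J(z)\le v\}.
\]
By \eqref{eq:far}, for large $n$,
\[
\frac12\le\int_{\{g\le h_0\}}e^{-n'J}\dd\sigma=\int_{J_{\min}}^\infty n'e^{-n'v}\sigma(E_v)\dd v.
\]
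If $\sigma(E_v)\le e^{(1+2\delta)nv}$ held for all $v$, the right side would be at most $(3+1/\delta)e^{-\delta nJ_{\min}}$, which tends to zero. Hence, for large $n$, some $v=v_n\ge J_{\min}$ satisfies $\sigma(E_v)>e^{(1+2\delta)nv}$. Note that $nv\to\infty$.

Let $\bar h=\sup_{E_v}g\le h_0$. Lemma~\ref{lem:bump}(b) gives $\rho\bar h^\nu\le Cv$. Since $n\rho g_{\min}^\nu\ge1$, we get $\bar h/g_{\min}\le C(nv)^{1/\nu}$. Let $\mathcal Z$ be a maximal subset of $E_v$ with mutual distances at least $2C_1\bar h$. The balls of radius $2C_1\bar h$ around its points cover $E_v$. By \ref{A3},
\[
\sigma(E_v)\le C|\mathcal Z|(\bar h/g_{\min})^d\le C|\mathcal Z|(nv)^{d/\nu}.
\]
Therefore $|\mathcal Z|\ge e^{(1+\delta)nv}$ for large $n$.

The balls $B(z,C_1g(z))$, $z\in\mathcal Z$, are disjoint. For distinct $z,z'\in\mathcal Z$ we thus have $(L_z^{(1)}-1)(L_{z'}^{(1)}-1)=0$, and so $\E_P(L_zL_{z'})=1$. Put $y=(1+\delta/2)nv$ and
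\[
\bar L=\frac1{|\mathcal Z|}\sum_{z\in\mathcal Z}L_z\ind{L_z\le e^y}.
\]
Then $\E_P\bar L^2\le1+e^y/|\mathcal Z|=1+o(1)$. Taylor's formula and Lemma~\ref{lem:null} give, for $z\in\mathcal Z$,
\[
\E_P(L_z^{(1)})^{1+\vartheta}\le1+\frac{\vartheta(1+\vartheta)}2(1+Ch_0)\E_P(L_z^{(1)}-1)^2\le\exp\{\vartheta(1+C\vartheta)v\}.
\]
If $\vartheta$ is small enough given $\delta$, it follows that
\[
\E_P\big[L_z\ind{L_z>e^y}\big]\le e^{-\vartheta y}\E_PL_z^{1+\vartheta}\le\exp\{-\vartheta(\delta/2-C\vartheta)nv\}\to0,
\]
uniformly in $z\in\mathcal Z$. Hence $\E_P\bar L\to1$ and $\E_P(\bar L-1)^2\to0$. We conclude that
\[
\E_P\phi_n\le\E_P(\phi_n\bar L)+o(1)\le\max_{z\in\mathcal Z}\E_{P_z}\phi_n+o(1)\le\alpha+o(1).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:eff}]
For (i), let $n'=\lfloor(1-\delta)n\rfloor$. The sequence remains regular with sample size $n'$. Applied along subsequences, Theorem~\ref{thm:power}(iii) shows that $n'\rho g_{\min}^\nu\to\infty$. Part (ii) then shows that $\limsup n^*/n'\le1$. So $\limsup n^*/n\le1-\delta$, and part (i) applies.

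For (ii), let $h=g_{\min}\wedge h_0$. For large $n$ we have $n\rho h^\nu\ge C_0\log n$, and in particular $\rho h^d\ge1/n$. By \ref{A3} and Lemma~\ref{lem:bump}(b),
\[
\Xi(n/2)\le\frac{C}{\rho h^d}\exp(-cn\rho h^\nu)\le Cn^{1-cC_0}.
\]
This tends to zero if $C_0>1/c$. Then $n^*\le n/2$ eventually, and Theorem~\ref{thm:power}(i) applies.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:example}]
Only the category of $z$ contributes to $J(z)$, and we identify it with $[0,1]^{d_0}$. Let $w=(g/M)^{1/\beta}$ and substitute $u=gu'$, $x=z+wy$. In these variables $b_z$ has uniformly bounded support, and
\[
b_z/g=\{W_0(1-\|y\|^\beta)-L_0u'\}_++o(1)
\]
uniformly. On the support, $\varphi\to\theta W_0$ and $\bar G(t_n-u)\sim A_0u^\gamma$. We use the beta integrals
\begin{align*}
\int_0^\infty(s-L_0u)_+^2u^\gamma\dd u&=\frac{2\Gamma(\gamma+1)}{\Gamma(\gamma+4)}\,\frac{s_+^{3+\gamma}}{L_0^{1+\gamma}},\\
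\int_{\mathbb R^{d_0}}(1-\|y\|^\beta)_+^{3+\gamma}\dd y&=v_{d_0}\frac{\Gamma(d+1)\Gamma(\gamma+4)}{\Gamma(\nu+1)},
\end{align*}
the second being read as one if $d_0=0$. They give
\[
J(z)=N^{-1}Ig^\nu\{\phi(z)+o(1)\}
\]
uniformly in $z$. Here $\phi(z)$ is the proportion of the second integral that comes from points $y$ with $z+wy\in[0,1]^{d_0}$.

Let $w<1/2$. If exactly $i$ coordinates of $z$ are within $w$ of $\{0,1\}$, symmetry gives $\phi(z)\ge2^{-i}$. Such points have $\mu$-measure $O(w^i)$. If the first $i$ coordinates are smaller than $\vartheta w$, then $\phi(z)\le2^{-i}+O(\vartheta)$. Such points have $\mu$-measure $(\vartheta w)^i$. Also, $\mu(B(z,g))$ is of exact order $w^{d_0}/N$.

Put $H_i=\log N+(d_0-i)\beta^{-1}\log(1/g)$. For fixed $s>0$ we obtain, with constants depending on the example,
\[
C_\vartheta^{-1}\max_ie^{H_i-sH\{2^{-i}+C\vartheta+o(1)\}}\le\Xi\Big(\frac{sNH}{Ig^\nu}\Big)\le C\sum_ie^{H_i-sH\{2^{-i}-o(1)\}}.
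\]
By assumption, $H=\max_i2^iH_i\to\infty$. The upper bound tends to zero if $s>1$. The lower bound tends to infinity if $s<1$ and $\vartheta$ is small. Since $\Xi$ is non-increasing, the result follows from \eqref{eq:nstar}.
\end{proof}

\begin{thebibliography}{99}
\bibitem[Amico and Van Keilegom(2018)]{AK}
Amico, M. and Van Keilegom, I. (2018). Cure models in survival analysis. \emph{Annu. Rev. Stat. Appl.} 5, 311--342.

\bibitem[Andersen et~al.(1993)]{ABGK}
Andersen, P.~K., Borgan, \O., Gill, R.~D. and Keiding, N. (1993). \emph{Statistical Models Based on Counting Processes}. Springer.

\bibitem[Bachoc et~al.(2021)]{BCG}
Bachoc, F., Cesari, T. and Gerchinovitz, S. (2021). Instance-dependent bounds for zeroth-order Lipschitz optimization with error certificates. arXiv:2102.01977.

\bibitem[Berger(1982)]{Berger}
Berger, R.~L. (1982). Multiparameter hypothesis testing and acceptance sampling. \emph{Technometrics} 24, 295--300.

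\bibitem[Berkson and Gage(1952)]{BG}
Berkson, J. and Gage, R.~P. (1952). Survival curve for cancer patients following treatment. \emph{J. Amer. Statist. Assoc.} 47, 501--515.

\bibitem[Boag(1949)]{Boag}
Boag, J.~W. (1949). Maximum likelihood estimates of the proportion of patients cured by cancer therapy. \emph{J. R. Stat. Soc. B} 11, 15--53.

\bibitem[Donoho(1994)]{Donoho}
Donoho, D.~L. (1994). Statistical estimation and optimal recovery. \emph{Ann. Statist.} 22, 238--270.

\bibitem[D\"umbgen(2003)]{Dumbgen}
D\"umbgen, L. (2003). Optimal confidence bands for shape-restricted curves. \emph{Bernoulli} 9, 423--449.

\bibitem[D\"umbgen and Spokoiny(2001)]{DS}
D\"umbgen, L. and Spokoiny, V.~G. (2001). Multiscale testing of qualitative hypotheses. \emph{Ann. Statist.} 29, 124--152.

\bibitem[Ingster and Suslina(2003)]{IS}
Ingster, Yu.~I. and Suslina, I.~A. (2003). \emph{Nonparametric Goodness-of-Fit Testing Under Gaussian Models}. Springer.

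\bibitem[Kotekal et~al.(2024)]{KCG}
Kotekal, S., Chhor, J. and Gao, C. (2024). Locally sharp goodness-of-fit testing in sup norm for high-dimensional counts. arXiv:2409.08871.

\bibitem[Lepski and Tsybakov(2000)]{LT}
Lepski, O.~V. and Tsybakov, A.~B. (2000). Asymptotically exact nonparametric hypothesis testing in sup-norm and at a fixed point. \emph{Probab. Theory Related Fields} 117, 17--48.

\bibitem[Maller et~al.(2023)]{MRS}
Maller, R., Resnick, S. and Shemehsavar, S. (2023). Finite sample and asymptotic distributions of a statistic for sufficient follow-up in cure models. \emph{Canad. J. Statist.}, published online.

\bibitem[Maller and Zhou(1992)]{MZ92}
Maller, R.~A. and Zhou, S. (1992). Estimating the proportion of immunes in a censored sample. \emph{Biometrika} 79, 731--739.

\bibitem[Maller and Zhou(1994)]{MZ94}
Maller, R.~A. and Zhou, S. (1994). Testing for sufficient follow-up and outliers in survival data. \emph{J. Amer. Statist. Assoc.} 89, 1499--1506.

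\bibitem[Musta and Patilea(2026)]{MP}
Musta, E. and Patilea, V. (2026). Anytime-valid inference for conditional hazard and survival functions with streaming data. arXiv:2611.22477.

\bibitem[Selukar and Othus(2023)]{SO}
Selukar, S. and Othus, M. (2023). RECeUS: Ratio estimation of censored uncured subjects, a different approach for assessing cure model appropriateness in studies with long-term survivors. \emph{Stat. Med.} 42, 209--227.

\bibitem[Shen(2000)]{Shen}
Shen, P.-S. (2000). Testing for sufficient follow-up in survival data. \emph{Statist. Probab. Lett.} 49, 313--322.

\bibitem[Silva-Resende et~al.(2026)]{Silva}
Silva-Resende, L., Alves-Neto, D., Alvares, D. and Tomazella, V. (2026). A parametric framework for assessing and estimating sufficient follow-up time in cure models. arXiv:2608.11029.

\bibitem[Xie et~al.(2023)]{XEK}
Xie, P., Escobar-Bach, M. and Van Keilegom, I. (2023). Testing for sufficient follow-up in censored survival data by using extremes. arXiv:2309.00868.

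\bibitem[Yuen and Musta(2024)]{YM}
Yuen, T.~P. and Musta, E. (2024). Testing for sufficient follow-up in survival data with a cure fraction. arXiv:2403.16832.

\bibitem[Yuen et~al.(2025)]{YMK}
Yuen, T.~P., Musta, E. and Van Keilegom, I. (2025). Testing for sufficient follow-up in cure models with categorical covariates. arXiv:2505.13128.

\bibitem[Zhao(2026)]{Zhao}
Zhao, R. (2026). The instance-dependent price of certified Lipschitz optimization. arXiv:2612.00986.
\end{thebibliography}

\end{document}
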